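# Function Minimization with Polynomial Euler Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobson and Pels proved that a safeguarded homogeneous algorithm has only stationary accumulation points when the objective is $C^1$ and has a compact level set. Their theorem gives no rate, and the safeguards switch the homogeneous model off after finitely many steps.

Here the algorithm is modified again: the radial field in Euler's identity is replaced by a polynomial vector field, fitted by cutting planes. The convergence theorem is retained, extended to a class of nonsmooth functions, and made quantitative. Suppose that a cube containing the level set in its interior is known and that the gradient satisfies a one-sided Hölder condition. Then, for every polynomial field of degree $d$ bounded by 1 on the cube, the algorithm finds a point near the level set at which the derivative along the field is below $\varepsilon$. It is not told the field. In fixed dimension $n$ it needs $d^n\log^2(1/\varepsilon)$ evaluations, up to powers of $\log d$ and $\log\log(1/\varepsilon)$, and the exponent $n$ is optimal for $n\geq2$. One consequence is that, given such a cube, a convex function composed with an unknown analytic map of full row rank is minimized in polylogarithmically many evaluations. These bounds count evaluations, not arithmetic.

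## 1. Introduction

The algorithm of Jacobson and Oksman [1] fits Euler's identity to values of a function $F$ and its gradient $g$, and searches toward the centre of the fitted model. Jacobson and Pels [2] added Armijo's rule and restarts. They proved that every accumulation point is stationary if $F$ is $C^1$ with a compact level set. Their Steps 8 and 10 admit a homogeneous step only when $\|g\|\geq\eta_2/N$, so their method ends as steepest descent.

For descent methods on functions with a Lipschitz gradient, the cost of reaching $\|g\|\leq\varepsilon$ is now known to be $o(\varepsilon^{-2})$ [3]. For gradient descent on definable functions it is $o(\varepsilon^{-1})$ [4]. Logarithmic bounds are known when the radial field $y-\beta$ is an ascent field for some $\beta$, as for star-convex functions [5] and under the Minty condition [6]. For a convex function composed with an unknown nonlinear map, the bounds known to us are of order $\varepsilon^{-3}$ in the nonsmooth case and $\varepsilon^{-1}$ in the smooth case, up to logarithms [7]. Those bounds are dimension-free and ask less of the map than ours do.

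We modify the homogeneous algorithm so that it competes with all sufficiently regular vector fields $\xi$ at once. The conclusion of [2] holds under weaker assumptions. In addition, we bound the cost of finding a point near the level set with $g^T\xi<\varepsilon$. This cost is governed by the regularity of $\xi$, and the modulus of continuity of $g$ enters only through a logarithm. Under a Hölder condition, and given a bounding cube, the cost is polylogarithmic for polynomial and analytic fields. If a $C^s$ field satisfies an Euler inequality, the minimum is found to accuracy $\varepsilon$ at cost $\varepsilon^{-1/s}$, up to logarithms.

The closest earlier results are [8] and [9].

- Zhang et al. [8] use cutting planes in a space of affine maps that take a known convex body into itself. Fixed points of these maps supply the cuts. Our fields need not be affine, preserve a known set, or have a zero, and our cuts are made next to the current level set.
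- Davis et al. [9] combine cutting planes with bisection in the space of constant directions. For weakly convex functions, the case $s=1$ of our bounds is essentially theirs.

Vector fields are used to test stationarity in [10], and iteration of a map replaces a fixed point computation in [11]. The volume argument is that of the centre of gravity method [12]. Our lower bounds use hidden paths and random chains, as in [13, 14].

## 2. Preliminaries

Let $F\colon R^n\to R$, $g\colon R^n\to R^n$ and $x_0$ be given. Computing $F$ or $g$ at one point counts as one *evaluation*. Put $L=\{x: F(x)\leq F(x_0)\}$. We assume the following.

**(A1)** $F$ is continuous and $L$ is compact.

**(A2)** For some $r,G>0$ we have $\|g\|\leq G$ on $U=\{y:\operatorname{dist}(y,L)\leq r\}$, and

$$F(u)\geq F(y)+g(y)^T(u-y)-\omega(\|u-y\|)\,\|u-y\|\qquad(u,y\in U),\tag{1}$$

where $\omega\geq0$ is nondecreasing and $\omega(t)\to0$ as $t\to0$.

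If (A1) holds and $F$ is $C^1$ with gradient $g$, as in [2], then (A2) is automatic: take for $\omega$ the modulus of continuity of $g$ on the convex hull of $U$. Nonsmooth examples appear in Section 4. The number $r$ may be decreased at will. By the *Hölder case* we mean $\omega(t)\leq Kt^\alpha$ with $0<\alpha\leq1$. We write $F^*=\min F$ and $\Delta=F(x_0)-F^*$.

A point $x$ is *desirable* if

$$\liminf_{y\to x}\frac{F(y)-F(x)}{\|y-x\|}\geq0.$$

For differentiable $F$ this means that the gradient vanishes at $x$.

The homogeneous model of [1, 2] is $g(y)^T(y-\beta)=\gamma(F(y)-F^*)$. More generally, we call $\xi$ an *Euler field* with constant $\gamma>0$ if

$$g(y)^T\xi(y)\geq\gamma\,(F(y)-F^*)\qquad(y\in U).\tag{2}$$

The polynomial fields of degree at most $d$ form a space of dimension

$$D_d=n\binom{n+d}{d}.$$

List the monomials in order of degree. Let $V_\nu$ be the space of fields whose components are combinations of the first $2^\nu$ monomials. It has dimension $n2^\nu$ and contains the constant fields. If $\nu(d)$ is the least index for which $V_\nu$ contains all fields of degree at most $d$, then $n2^{\nu(d)}\leq2D_d$.

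Let $s\geq1$ be an integer and let $A\geq1$. A $C^s$ field $\xi$ on $R^n$ is *$(s,A)$-smooth* if $\|\xi\|\leq1$, $\xi$ is $A$-Lipschitz, and its Taylor polynomial $P_x$ of degree $s-1$ at any point $x$ satisfies $\|\xi(y)-P_x(y)\|\leq A\|y-x\|^s$.

For $\varepsilon>0$ and $A\geq0$, let $\lambda(\varepsilon,A)$ be the least positive integer $m$ for which $h=2^{-m}$ satisfies

$$h\leq r,\qquad\omega(h)+\bigl(\Delta+(2+A)G\bigr)h\leq\varepsilon/4.\tag{3}$$

Every larger $m$ also satisfies (3). In the Hölder case,

$$\lambda(\varepsilon,A)\leq1+\frac1\alpha\log_2\left(2+\frac1r+\frac{4(K+\Delta+(2+A)G)}{\varepsilon}\right).\tag{4}$$

For $W\geq1$, the symbol $\tilde O(W)$ denotes a quantity at most $CW\log^3(2W)$, where $C$ is an absolute constant.

We use four classical facts.

**(F1)** (Grünbaum [15].) A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

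**(F2)** (Markov and Chebyshev; see [16].) A polynomial of degree at most $d$ bounded by 1 on $[-R,R]^n$, $R\geq1$, has first partial derivatives bounded by $d^2$ there. For a fixed cube and a fixed ball there is a constant $C$ such that, for every polynomial of degree at most $d$, the maximum modulus on the cube is at most $C^d$ times that on the ball.

**(F3)** (Jackson; see [16].) A function $f\in C^j([-1,1]^n)$ can be approximated uniformly within $C(n,j)\,d^{-j}\|f\|_{C^j}$ by a polynomial of degree at most $d$.

**(F4)** (Bernstein–Walsh–Siciak [17].) If $f$ is real analytic near a compact subset of $R^n$, there are $C$ and $\vartheta<1$ such that, for every $d$, some polynomial of degree at most $d$ approximates $f$ within $C\vartheta^d$ on that set.

## 3. Modified Algorithm

The inputs are $x_0$ and a cube $Q=[-R,R]^n$ with $R\geq1$. The algorithm does not use $r$, $G$, $\omega$, $F^*$ or a target accuracy.

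*Step 1.* Set $i=0$ and $k=1$.

*Step 2 (round $k$).* For each pair of nonnegative integers $(\nu,\mu)$ with $\nu+6\mu\leq k$ and $64^\mu\geq k$, perform Steps 3–5 a total of $2^{k-\nu-6\mu}$ times. Then increase $k$ by one and repeat Step 2.

*Step 3 (short sweeps).* Put $m=4^\mu$. For each $T=2^{-1},2^{-2},\dots,2^{-m}$, make a sweep from $x_i$ with data $(V_\nu,B,T,m)$, where $B$ is the closed ball with centre $x_i$ and radius $T$.

*Step 4 (long sweep).* Put $m=8^\mu$. Make a sweep from $x_i$ with data $(V_\nu,Q,2^m,m)$.

*Step 5.* Among $x_i$ and the points at which $F$ was evaluated in Steps 3 and 4, let $x_{i+1}$ be one with the least value. Increase $i$ by one.

One pass through Steps 3–5 is an *iteration of type $(\nu,\mu)$*.

The *sweep subprocedure* from $x$ with data $(V,B,T,m)$ replaces the linear equations of [1] by linear inequalities. Within a sweep, fields are taken to be zero outside $B$.

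*Step 1.* Set $h=2^{-m}$, $D=\dim V$ and $\mathcal C_0=\{\eta\in V:\max_B\|\eta\|\leq1\}$.

*Step 2.* For $l=0,\dots,2Dm-1$, let $\eta_l$ be the centroid of $\mathcal C_l$. Search along $\eta_l$ to obtain points $u_l,y_l$, and set

$$\ell_l(\eta)=g(y_l)^T\eta(u_l),\qquad\mathcal C_{l+1}=\{\eta\in\mathcal C_l:\ell_l(\eta)\geq\ell_l(\eta_l)\}.$$

The *search subprocedure* along $\eta$ takes the place of Armijo's rule.

*Step 1.* Put $J=T/h$, which is a power of two. Set $z_0=x$ and $z_{j+1}=z_j-h\eta(z_j)$ for $0\leq j<J$. This requires no evaluations.

*Step 2.* Evaluate $F(z_J)$. Set $\sigma=\max\{0,(F(x)-F(z_J))/T\}$, $a=0$ and $b=J$.

*Step 3.* While $b-a>1$, put $j=(a+b)/2$ and test

$$F(z_j)\leq F(x)-\sigma hj.$$

If the test holds, set $a=j$; otherwise set $b=j$.

*Step 4.* Return $u=z_a$ and $y=z_b$, and evaluate $g(y)$.

For a homogeneous model, $\eta(y)$ is a multiple of $y-\beta$. The points $z_j$ then lie on the line through $x$ and $\beta$, as in [1, 2]. Step 5 of the algorithm may also accept any still lower point, such as one proposed by the methods of those papers. The proofs are unaffected, apart from the evaluations spent on that point.

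**Lemma.** *Let $\nu,\mu_0\geq0$ and $I\geq1$ be integers. Within $\tilde O(In2^\nu64^{\mu_0})$ evaluations, the algorithm completes $I$ iterations of some type $(\nu,\mu)$ with $\mu\geq\mu_0$.*

*Proof.* Since $J\leq2^{2m}$, a search costs at most $2m+2\leq4m$ evaluations. A sweep therefore costs at most $8Dm^2$, and an iteration of type $(\nu,\mu)$ at most $16n2^{\nu+6\mu}$. Rounds $1,\dots,k$ together cost at most $32n(k+1)^22^k$.

Put $w=I2^\nu64^{\mu_0}$, and let $k$ be the least positive integer with $2^k\geq64kw$. Then $2^k\leq128kw$ and $k=O(\log 2w)$. Let $\mu\geq\mu_0$ be least with $64^\mu\geq k$. We have $I2^\nu64^\mu\leq64kw\leq2^k$, so round $k$ contains at least $I$ iterations of type $(\nu,\mu)$. ∎

## 4. Test Functions

### Functions with an Euler field

Two of the three test functions of [2] have Euler fields of low degree, although neither is homogeneous.

- Rosenbrock's function satisfies $g^T\xi=2F$ with $\xi=(y_1-1,\ y_2+y_1^2-2y_1)$.
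- The singular quartic is a weighted sum of two squares and two fourth powers of independent linear forms. In the coordinates given by these forms, the linear field with diagonal matrix $(\frac12,\frac12,\frac14,\frac14)$ satisfies $g^T\xi=F$.

More generally, let

$$F=H\circ\Phi,\qquad g(y)=\Phi'(y)^Tp(y),\qquad p(y)\in\partial H(\Phi(y)).\tag{5}$$

Here $H\colon R^{n'}\to R$ is any convex function and $\Phi\colon R^n\to R^{n'}$ is $C^2$. Suppose that $L$ is compact and that $\Phi'$ has rank $n'$ on $L$. For small $r$ it has rank $n'$ near $U$. Convexity gives

$$F(u)\geq F(y)+p(y)^T(\Phi(u)-\Phi(y)).\tag{6}$$

Since $p$ is bounded on $U$, (A2) follows with $\omega(t)=Kt$. Let $x^*$ minimize $F$. Taking $u=x^*$ in (6) shows that

$$\xi=\Phi'^T(\Phi'\Phi'^T)^{-1}\bigl(\Phi-\Phi(x^*)\bigr)\tag{7}$$

is an Euler field with $\gamma=1$. This field is as smooth as $\Phi'$, however rough $H$ may be.

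### Functions that are hard for every algorithm

In the next statement an algorithm may be randomized, may query any point, and receives $F$ and all its derivatives there. It has no other access to $F$ or to $\xi$.

**Proposition.** *Let $n\geq2$ and $Q=[-1,1]^n$. In each case below there is a random $C^\infty$ function $F$ with gradient $g$ and a fixed starting point, satisfying* (A1) *and* (A2) *with $U\subset Q$, $\Delta\leq1$ and $\omega(t)=Kt$.*

(a) *Let $0<\kappa<n$ and let $d$ be large. One can arrange that $G,K,1/r\leq d^{C(n)}$, and that there are $\varepsilon\geq d^{-C(n)}$ and a polynomial field $\xi$, depending on $F$, of degree at most $d$ with $\max_Q\|\xi\|\leq1$, such that the following holds. For every algorithm, with probability at least $\frac12$, none of the first $d^{n-\kappa}$ queries is a point of $U$ with $g^T\xi<\varepsilon$.*

(b) *Let $s\geq1$ be an integer and let $\varepsilon$ be small. For some $C=C(n,s)$, one can arrange that $G\leq1$, that $K,1/r\leq\varepsilon^{-C}$, and that $F$ has an $(s,C)$-smooth Euler field with $\gamma\geq1/C$, while the following holds. For every algorithm, with probability at least $\frac12$, the first $\varepsilon^{-1/(s+2)}/C$ queries all have $F-F^*\geq\varepsilon$.*

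*Proof.* We first construct a narrow random valley and then embed it in two ways.

Let $M\geq4$ be an integer and put $\delta=1/(8M)$. Consider the slab

$$S=\{(t,v)\in R\times R^{n-1}:-M-1<t<3M+1,\ \|v\|<1\}.$$

Fix a smooth $\psi\geq0$, supported in $(-1,1)$, with $\sum_j\psi(t-j)=1$. Let $\theta_j=0$ for $j\leq0$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $[-\frac14,\frac14]$. With $e_1$ the first coordinate vector of $R^{n-1}$, put

$$c(t)=\sum_j\theta_j\psi(t-j)\,e_1,\qquad\varrho(t,v)=\frac{(t-M)^2}{M^2}+\frac{\|v-c(t)\|^2}{\delta^2}.$$

Fix a smooth nondecreasing $\varphi$ with $\varphi(\varrho)=\varrho$ for $\varrho\leq2$ and $\varphi(\varrho)=3$ for $\varrho\geq4$. The set $\{\varrho\leq4\}$ lies in the compact subset $S_0=[-M,3M]\times\{\|v\|\leq\frac12\}$ of $S$. The first and second derivatives of $\varphi\circ\varrho$ are $O(M)$ and $O(M^2)$. The field

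$$E(t,v)=\tfrac12\bigl(t-M,\ v-c(t)+(t-M)c'(t)\bigr)$$

satisfies $\nabla\varrho^TE=\varrho$.

Let $\Gamma\colon S\to[-\frac34,\frac34]^n$ be a smooth embedding that does not depend on the $\theta_j$. Put $F=\varphi\circ\varrho\circ\Gamma^{-1}$ on $\Gamma(S)$ and $F=3$ elsewhere, and let $x_0=\Gamma(0,0)$. Then $F$ is smooth, $F(x_0)=1$ and $F^*=0$. Let $G\geq2$ bound $\|g\|$ on $R^n$, and take $r=1/(2G)$. Then $U\subset Q$ and $F<2$ on $U$. Hence the image $\Gamma_*E$ of $E$ satisfies

$$g^T(\Gamma_*E)=F\quad\text{on }U.\tag{8}$$

*We claim that, with probability at least $\frac12$, the first $\lfloor M/4\rfloor$ queries all have $F>\frac14$.*

Consider a simulated run. Query number $i$ is answered as though $F$ were locally equal to 3 if it is a point $\Gamma(t,v)$ with $t\geq2i-1$. Otherwise it is answered truthfully. The $i$th answer then involves only the $\theta_j$ with $j\leq2i-1$. So the $i$th query is determined by the algorithm's random choices and the $\theta_j$ with $j\leq2i-3$.

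Condition on these variables, and suppose that the $i$th query has $t\geq2i-1$. Some $j\geq2i-1$ has $\psi(t-j)\geq\frac12$. Given all the other variables, the event $\|v-c(t)\|\leq2\delta$ confines $\theta_j$ to an interval of length at most $8\delta$. Its probability is therefore at most $16\delta$. Outside this event $\varrho>4$, and the simulated answer is correct.

Thus, with probability at least $1-16\delta M/4=\frac12$, the simulated and true runs agree for $\lfloor M/4\rfloor$ queries, and each of these queries has either $F=3$ or $t<M/2$. In both cases $F>\frac14$. This proves the claim.

(a) Put $q=\lfloor d^{1-\kappa/(2n)}\rfloor$ and $M=q^n$, so that $M/4\geq d^{n-\kappa}$ for large $d$. Take a path through all vertices of a cubic grid with $q^n$ vertices and a large fixed spacing. Round each corner with a copy of one fixed smooth plane arc.

Arclength and a parallel normal frame map $S$ onto a tube about part of this path. Nonadjacent pieces of the path are far apart, and there are only finitely many local shapes. For large spacing this map is therefore an embedding, and the derivatives of each positive order of the map and of its inverse are bounded independently of $q$. Translate and shrink it by a factor of order $q$ to obtain $\Gamma$. Then $G=O(qM)$ and $K=O(q^2M^2)$.

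Multiply $E$ by a cutoff that equals 1 on $S_0$, has compact support in $S$, and has derivatives bounded independently of $M$. Let $\xi_0$ be the image of this field under $\Gamma$, extended by zero. Then $\|\xi_0\|_{C^j}\leq C_jMq^j$ for every $j$. By (F3) there is a polynomial field $P$ of degree at most $d$ with

$$G\max_Q\|P-\xi_0\|\leq C_j'\,qM^2(q/d)^j.$$

Fix $j>2n(2n+1)/\kappa$. For large $d$ the right side is at most $\frac18$, and (8) gives $g^TP\geq F-\frac18$ on $U$. Also $\max_Q\|P\|\leq CM$. Put $\xi=P/(CM)$ and $\varepsilon=1/(8CM)$. A point of $U$ with $g^T\xi<\varepsilon$ has $F<\frac14$, so the claim proves (a).

(b) Take $\Gamma(t,v)=((t-M)/(4M),\ M^{-s-1}v)$. Then we may take $G=C_1M^{s+2}$ and $K=O(M^{2s+4})$. Write $y=(y_1,y')$ and $\tilde c(y_1)=M^{-s-1}c(M+4My_1)$. We have

$$\Gamma_*E=\tfrac12\bigl(y_1,\ y'-\tilde c(y_1)+y_1\tilde c'(y_1)\bigr).$$

This formula defines a field on $R^n$, and the derivatives of $\tilde c$ through order $s+1$ are bounded independently of $M$. Multiply the field by a fixed cutoff equal to 1 on $Q$, and then by a small constant. By (8), the result is the required Euler field.

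Finally, divide $F$ by $C_1M^{s+2}$, and choose the largest $M$ with $4C_1M^{s+2}\leq1/\varepsilon$. The claim proves (b). ∎

## 5. The Algorithm Model

The proof in [2] rests on Polak's model [18], which asks for a uniform decrease near each nondesirable point. Our model is one sweep, and the next theorem measures its decrease against every field of the model space.

**Theorem (one sweep).** *Assume* (A1) *and* (A2). *Consider a sweep from $x\in L$ with $h\leq r$. If it is a long sweep, assume $L\subset Q$. Let $F^+$ be at most $F(x)$ and at most every value of $F$ computed in the sweep.*

*Then for each $\zeta\in\mathcal C_0$, one of the searches returns points $u\in L\cap B$ and $y\in U$ with $\|y-u\|\leq h$, $F(y)\geq F^+$ and*

$$g(y)^T\zeta(u)\leq\frac{F(x)-F^+}{T}+\omega(h)+2Gh.\tag{9}$$

*In a short sweep, also $y\in B$.*

*Proof.* Consider a search along $\eta\in\mathcal C_0$. The inequalities

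$$F(z_a)\leq F(x)-\sigma ha,\qquad F(z_b)\geq F(x)-\sigma hb$$

hold for $a=0$ and $b=J$, and the bisection preserves them. At the end $b=a+1$. Hence $F(u)\leq F(x)$ and $F(u)-F(y)\leq\sigma h$.

It follows that $u\in L$. Since $u-y=h\eta(u)$, we also have $\|y-u\|\leq h$ and $y\in U$. In a long sweep $u\in L\subset B$. In a short sweep every $z_j$ lies in $B$, because $\|z_j-x\|\leq jh\leq T$.

Both $F(y)$ and $F(z_J)$ were evaluated, so $F(y)\geq F^+$ and $\sigma\leq(F(x)-F^+)/T$. Inequality (1) now gives $g(y)^T\eta(u)\leq\sigma+\omega(h)$. Thus, for every $l$,

$$\ell_l(\eta_l)\leq\frac{F(x)-F^+}{T}+\omega(h).\tag{10}$$

If some $\ell_l$ vanishes identically, (9) holds for that search. Otherwise (F1) and $(1-1/e)^2<\frac12$ give

$$\operatorname{vol}\mathcal C_{2Dm}<h^D\operatorname{vol}\mathcal C_0.$$

The right side is the volume of $(1-h)\zeta+h\mathcal C_0$, which is a subset of $\mathcal C_0$. So some field $\zeta'=(1-h)\zeta+h\eta$, with $\eta\in\mathcal C_0$, is removed by a cut. That is, $\ell_l(\zeta')<\ell_l(\eta_l)$ for some $l$. For this $l$,

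$$\ell_l(\zeta)=\ell_l(\zeta')+h\,\ell_l(\zeta-\eta)\leq\ell_l(\eta_l)+2Gh.$$

Together with (10), this proves (9). ∎

For a field $\xi$ and $\varepsilon>0$, consider the first iteration in which a search returns a point $y\in U$ with

$$g(y)^T\xi(y)<\varepsilon.\tag{11}$$

Let $N(\xi,\varepsilon)$ be the number of evaluations made by the end of that iteration. The next iterate has value at most $F(y)$. Consequently, if $g^T\xi\geq\varepsilon$ on $U\cap\{F\geq c\}$, the iterates pass below the level $c$ within $N(\xi,\varepsilon)$ evaluations.

**Main Theorem.** *Assume* (A1) *and* (A2)*, and let $\{x_i\}$ be generated by the algorithm of Section 3.*

(i) *Every accumulation point of $\{x_i\}$ is desirable.*

(ii) *Let $U\subset Q$. For every polynomial field $\xi$ of degree at most $d$ with $\max_Q\|\xi\|\leq1$, and every $\varepsilon>0$,*

$$N(\xi,\varepsilon)=\tilde O\bigl(D_d\,\lambda(\varepsilon,nd^2)^2\bigr).$$

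(iii) *Let $U\subset Q$ and assume the Hölder case. For every field $\xi$ that is real analytic near $U$,*

$$N(\xi,\varepsilon)=O\bigl(\log^{n+2}(1/\varepsilon)\,(\log\log(1/\varepsilon))^3\bigr)\qquad(\varepsilon\to0),$$

*with a constant that depends on $\xi$, $Q$ and the problem.*

(iv) *For every $(s,A)$-smooth field $\xi$ and $0<\varepsilon\leq G$,*

$$N(\xi,\varepsilon)=\tilde O\left(D_{s-1}\,\lambda(\varepsilon,A)^3\left[1+\frac\Delta\varepsilon\Bigl(\frac{GA}{\varepsilon}\Bigr)^{1/s}\right]\right).$$

(v) *Suppose that $F$ has an $(s,A)$-smooth Euler field with constant $\gamma$, and let $0<\varepsilon\leq\Delta$. The number of evaluations needed to produce an iterate with $F(x_i)-F^*<\varepsilon$ is*

$$\tilde O\left(s\Bigl(1+\frac1\gamma\Bigr)D_{s-1}\,\lambda(\gamma\varepsilon,A)^3\Bigl(\frac{GA}{\gamma\varepsilon}\Bigr)^{1/s}\right).$$

*Proof.* The values $F(x_i)$ do not increase, so every $x_i$ lies in $L$. We apply the preceding theorem with $x=x_i$ and $F^+=F(x_{i+1})$.

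(i) Let $\bar x\in L$ be nondesirable. For some $\kappa>0$ there are points $w\neq\bar x$, arbitrarily near $\bar x$, with $F(w)\leq F(\bar x)-\kappa\|w-\bar x\|$. Fix one for which $t=\|w-\bar x\|$ satisfies $t\leq r$ and $\omega(2t)\leq\kappa/8$. Put $\zeta=(\bar x-w)/t$. For $\|y-\bar x\|\leq t$, inequality (1) with $u=w$ gives

$$t\,g(y)^T\zeta\geq\tfrac34\kappa t-|F(y)-F(\bar x)|-G\|y-\bar x\|.$$

By continuity of $F$, there is a power of two $T\leq\frac12$ such that $g(y)^T\zeta\geq\kappa/2$ whenever $\|y-\bar x\|\leq2T$.

The condition $64^\mu\geq k$ forces $\mu\to\infty$ along the iterations. Hence every sufficiently late iteration contains a short sweep with this $T$, with $h\leq r$, and with $\omega(h)+2Gh\leq\kappa/4$. The constant field $\zeta$ belongs to $\mathcal C_0$. If $\|x_i-\bar x\|\leq T$, then (9) yields

$$F(x_i)-F(x_{i+1})\geq\kappa T/4.$$

Since $F$ is bounded below, this can happen only finitely often. Thus $\bar x$ is not an accumulation point.

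(ii) Put $A=nd^2$ and $\lambda=\lambda(\varepsilon,A)$. By (F2), $\xi$ is $A$-Lipschitz on $Q$. Consider an iteration of type $(\nu(d),\mu)$ with $8^\mu\geq\lambda$. Its long sweep has $T=1/h$ and $\xi\in\mathcal C_0$. By (9) and (3), one of its searches returns $y\in U$ with

$$g(y)^T\xi(y)\leq g(y)^T\xi(u)+GAh\leq\Delta h+\omega(h)+(2+A)Gh\leq\varepsilon/4.$$

The least $\mu_0$ with $8^{\mu_0}\geq\lambda$ satisfies $64^{\mu_0}\leq64\lambda^2$. The Lemma with $I=1$ gives the bound.

(iii) By (F4) there is a polynomial field $P$ of degree $d=O(\log(1/\varepsilon))$ with $\|P-\xi\|\leq\varepsilon/(2G)$ on $U$. Put $\Lambda=\max\{1,\max_Q\|P\|\}$. Since $U$ contains a ball, (F2) gives $\log\Lambda=O(\log(1/\varepsilon))$.

A point of $U$ with $g^TP<\varepsilon/2$ satisfies (11). Therefore

$$N(\xi,\varepsilon)\leq N\bigl(P/\Lambda,\ \varepsilon/(2\Lambda)\bigr).$$

Apply (ii) to the right side. Here $D_d=O(\log^n(1/\varepsilon))$, and $\lambda=O(\log(1/\varepsilon))$ by (4).

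(iv) Call an iteration *suitable* if it has type $(\nu(s-1),\mu)$ with $4^\mu\geq\lambda(\varepsilon,A)$. We show that a suitable iteration either returns a point of $U$ satisfying (11), or achieves

$$F(x_i)-F(x_{i+1})\geq\frac\varepsilon{64}\Bigl(\frac{\varepsilon}{GA}\Bigr)^{1/s}.\tag{12}$$

Let $T$ be the largest power of two with $AT^s\leq\varepsilon/(4G)$. Then

$$\tfrac18\bigl(\varepsilon/(GA)\bigr)^{1/s}\leq T\leq\tfrac12.$$

By (3), the short sweeps have $h\leq\varepsilon/(4GA)$, and so $h\leq T$. The iteration therefore contains a short sweep with this $T$.

Let $P$ be the Taylor polynomial of $\xi$ of degree $s-1$ at $x_i$. On $B$ we have $\|P\|\leq1+AT^s\leq2$, so $P/2\in\mathcal C_0$. Let $u,y$ be the points supplied by the theorem for $\zeta=P/2$. If $y$ does not satisfy (11), then

$$g(y)^TP(u)\geq\varepsilon-GAh-GAT^s\geq\tfrac34\varepsilon-GAh.$$

Inequalities (9) and (3) give

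$$\frac{F(x_i)-F(x_{i+1})}{T}\geq\tfrac38\varepsilon-\omega(h)-(2+A)Gh\geq\frac\varepsilon8,$$

which proves (12).

The total decrease is at most $\Delta$, so (12) occurs at most $64(\Delta/\varepsilon)(GA/\varepsilon)^{1/s}$ times. The least $\mu_0$ with $4^{\mu_0}\geq\lambda(\varepsilon,A)$ satisfies $64^{\mu_0}\leq64\lambda(\varepsilon,A)^3$. The Lemma gives the bound.

(v) Now call an iteration suitable if it has type $(\nu(s-1),\mu)$ with $4^\mu\geq\lambda(\gamma\varepsilon,A)$. Consider the numbers $\tau=2^j\varepsilon\leq\Delta$ with $j\geq0$. Inequality (2) at $x_0$ shows that $\gamma\tau\leq G$. The alternative proved in (iv) therefore applies with $\gamma\tau$ in place of $\varepsilon$.

Suppose that the current gap $F(x_i)-F^*$ is less than $2\tau$. If a suitable iteration returns $y\in U$ with $g(y)^T\xi(y)<\gamma\tau$, then (2) shows that the next gap is less than $\tau$. Otherwise (12) holds with $\gamma\tau$ in place of $\varepsilon$. Since $GA/(\gamma\tau)\geq1$, the gap is less than $\tau$ after at most

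$$\Bigl(1+\frac{64}\gamma\Bigr)\Bigl(\frac{GA}{\gamma\tau}\Bigr)^{1/s}$$

suitable iterations. The other iterations do not increase the gap.

The initial gap is less than twice the largest $\tau$. Sum over $j$, using $\sum_{j\geq0}2^{-j/s}\leq2s$, and apply the Lemma. ∎

Part (ii) has content for every function admitted in [2], provided $L$ lies in the interior of $Q$. Suppose that no stationary point has its value in $[c,F(x_0)]$. For small $r$, the gradient does not vanish on the compact set $U\cap\{F\geq c\}$. By Weierstrass' theorem, some polynomial field has $g^T\xi>0$ there. The theorem of [2] says that the level $c$ is eventually passed. Part (ii) bounds the cost of passing it in terms of the best such field.

**Corollary.** *Let $F=H\circ\Phi$ and $g$ be as in* (5)*, with $H$ convex and possibly nonsmooth. Suppose that $L$ is compact and lies in the interior of $Q$, and that $\Phi'$ has full row rank on $L$. The algorithm, which sees only $F$ and $g$, reaches $F(x_i)-F^*<\varepsilon$ within the following numbers of evaluations as $\varepsilon\to0$. The constants depend on $Q$ and the problem.*

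| Map $\Phi$ | Evaluations |
|---|---|
| Polynomial | $O\bigl(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^3\bigr)$ |
| Real analytic | $O\bigl(\log^{n+2}(1/\varepsilon)\,(\log\log(1/\varepsilon))^3\bigr)$ |
| $C^{s+1}$, integer $s\geq1$ | $O\bigl(\varepsilon^{-1/s}\log^6(1/\varepsilon)\bigr)$ |

*Proof.* Take $r$ small. By Section 4 we are in the Hölder case, and (7) is an Euler field.

If $\Phi$ is polynomial, multiply (7) by $\det(\Phi'\Phi'^T)$, which has a positive minimum on $U$, and normalize. This gives a polynomial Euler field with some constant $\gamma>0$. Apply (ii) with $\gamma\varepsilon$ in place of $\varepsilon$, and use (2).

If $\Phi$ is analytic, apply (iii) to (7) and use (2).

If $\Phi$ is $C^{s+1}$, multiply (7) by a cutoff equal to 1 on $U$, normalize, and apply (v). ∎

*Remark.* For affine fields, a variant of the long sweep also has polynomial arithmetic cost. Write $\eta(y)=Z\binom{y/R}{1}$, where $Z$ is an $n\times(n+1)$ matrix, and replace $\mathcal C_0$ by the Frobenius ball $\|Z\|_F\leq(n+1)^{-1/2}$. Its members are bounded by 1 on $Q$. Averaging over the vertices of $Q$ shows that it contains $\xi/\sqrt{n+1}$ for every affine $\xi$ bounded by 1 on $Q$.

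Use the ellipsoid method in place of centroids, cutting with a half-space that contains the ball whenever the centre leaves it. Each cut multiplies the volume by at most $e^{-1/(2D+2)}$ [19]. The proof of (9) then holds with $2D(D+1)m$ cuts. That proof does not need the fields to be set to zero outside $Q$, so each required $z_j$ can be computed by repeated squaring.

Thus, if $U\subset Q$ and $m\geq\lambda(\varepsilon/\sqrt{n+1},n)$, one sweep returns a point satisfying (11). Its number of real arithmetic operations and square roots is polynomial in $n$ and $m$.

## 6. Conclusion

Replacing the homogeneous model by a polynomial vector field, and fitting it by inequalities, preserves the convergence theorem of Jacobson and Pels under weaker assumptions. It also yields evaluation bounds determined by the regularity of a field that the algorithm never sees. These results concern the algorithm of Section 3, not the unaltered algorithm of [2].

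On the functions of part (a) of the Proposition, $\lambda=O(\log d)$. So for $n\geq2$ no algorithm can lower the exponent of the factor $D_d\asymp d^n$ in part (ii) of the Main Theorem. Part (b) shows that the best exponent of $1/\varepsilon$ in part (v) lies between $1/(s+2)$ and $1/s$.

We have not closed that gap, nor shown that the logarithmic factors are necessary. Outside the affine case, no polynomial bound on the arithmetic is claimed, and no numerical experiments were made.
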